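\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\Pn}{\mathbb P(\mathbb C^{n+1})}
\newcommand{\Hd}{\mathcal H^{r,n}_{(d)}}

\title{Average conditioning of underdetermined polynomial systems, one equation at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a standard Bombieri--Weyl Gaussian system $h$ of $r\le n$ homogeneous equations in $n+1$ complex variables, Carrasco proved that the squared Frobenius condition number, divided by $\|h\|^2$ and averaged over the zero set, has expected value $r/(n-r+1)$. We give a short proof that uses neither the solution variety nor random matrices. The coarea formula, applied to a quotient of two polynomials, shows that each equation contributes a normalized ratio of two volumes, equal to $1/(n-r+1)$.
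\end{abstract}

\section{Introduction}

The condition number of a polynomial system says how fast its zeros move when its coefficients are perturbed, and it controls the behavior of Newton's method near them. Shub and Smale \cite{ShubSmale} developed this theory for systems with finitely many zeros. D\'egot \cite{Degot} and Beltr\'an--Pardo \cite{BelPar} studied the underdetermined case, and the latter authors bounded the average conditioning from above.

For the Frobenius condition number, the second moment is known exactly. Armentano et al.\ \cite{ABBCS} computed it for determined systems, and Carrasco \cite{Carrasco} for underdetermined ones. Both proofs use the double-fibration technique to reach an integral over matrices, which must then be evaluated. In this article we obtain Carrasco's formula without either step, by letting one equation vary while the others stay fixed.

We first fix the notation, which follows \cite{Carrasco}.

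\subsection{Preliminaries}

Let $\mathcal H^n_d$ be the space of complex forms of degree $d\ge1$ in $x=(x_0,\dots,x_n)$. Its Bombieri--Weyl Hermitian product is the one for which the monomials $\binom dj^{1/2}x^j$, $|j|=d$, are orthonormal. Given $1\le r\le n$ and positive degrees $(d)=(d_1,\dots,d_r)$, write $\Hd$ for the orthogonal sum of the spaces $\mathcal H^n_{d_i}$, and $N$ for its complex dimension.

The standard Gaussian distribution on a Hermitian space of dimension $k$ has density $\pi^{-k}e^{-\|\cdot\|^2}$. The components $h_1,\dots,h_r$ of a standard Gaussian $h\in\Hd$ are therefore independent standard Gaussians. For a standard Gaussian $f\in\mathcal H^n_d$,
\begin{equation}\label{eq:var}
\E|f(x)|^2=\sum_{|j|=d}\binom dj|x^j|^2=\|x\|^{2d}.
\end{equation}

We always represent a point of $\Pn$ by a \emph{unit} vector $x$. Its tangent space, with the Fubini--Study metric, is then $x^\perp\subset\C^{n+1}$. Integrals over submanifolds refer to the induced Riemannian volume, which in dimension zero is the counting measure.

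\subsection{Condition Number}

Let $V_h\subset\Pn$ be the zero set of $h\in\Hd$. Call $h$ \emph{regular} if $Dh(x)$ has rank $r$ at every $x\in V_h$. In that case $V_h$ is a compact complex submanifold of dimension $n-r$, with $T_xV_h=x^\perp\cap\Ker Dh(x)$. By Bertini's theorem, almost every system is regular.

The Frobenius condition number of a regular system $h$ at a zero $x$, $\|x\|=1$, is
$$
\mu^r_F(h,x)\coloneqq\|h\|\,\big\|Dh(x)^\dagger\Delta(d_i^{1/2})\big\|_F .
$$
Here $\dagger$ denotes the Moore--Penrose inverse, $\|\cdot\|_F$ the Frobenius norm, and $\Delta(a_i)$ the diagonal matrix with entries $a_i$. Its second moment over the zero set is
$$
\mu^{r,2}_{F,Av}(h)\coloneqq\frac1{\vol(V_h)}\int_{V_h}\mu^r_F(h,x)^2\,dx .
$$

\subsection{Main Result}

We give a new proof of the following theorem.

\begin{teo}[Main Theorem of Carrasco \cite{Carrasco}]\label{main}
Let $1\le r\le n$, let $d_1,\dots,d_r\geq 1$, and let $h\in\Hd$ be standard Gaussian. Then
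$$
\E\left(\frac{\mu^{r,2}_{F,Av}(h)}{\|h\|^2}\right)=\frac r{n-r+1}.
$$
\end{teo}

The idea is as follows. The squared Frobenius norm is a sum of $r$ terms. Up to the weight $d_i$, the $i$-th term is the squared speed at which $V_h$ moves, inside the zero set $W_i$ of the other equations, when $h_i$ varies. If $h_i$ runs through a pencil, then $V_h$ sweeps out $W_i$ once, and the squared speed is the Jacobian of the sweep. The mean of the $i$-th term is thus determined by $\vol(W_i)/\vol(V_h)$.

The theorem has an equivalent form, also stated in \cite{Carrasco}.

\begin{cor}\label{abs}
Under the same assumptions,
$$
\E\left(\mu^{r,2}_{F,Av}(h)\right)=\frac{(N-1)r}{n-r+1}.
$$
\end{cor}

\begin{rmk}
The proof in \cite{Carrasco} applies the double-fibration technique to three incidence varieties, uses the volume of a Grassmannian, and evaluates $\E(\|B^{-1}\|_F^2|\det B|^{2k})$ for a Gaussian matrix $B$. Its second half can be replaced by quoting the mean of an inverse Wishart matrix, but the reduction to matrices remains. Our proof needs no incidence variety, determinant or matrix integral. Besides Bertini's theorem, it quotes only the two classical formulas of Section~\ref{sec:frame}, both of which \cite{Carrasco} also uses. It is specific to the quantity in Theorem~\ref{main}: we do not reprove Carrasco's expressions, as matrix integrals, for other moments or for the operator norm.
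\end{rmk}

\begin{rmk}
The closest earlier argument is that of Armentano--Beltr\'an \cite[Theorem 2.1]{ArmBel}. For one equation on a projective curve, they observe that the squared condition number cancels the Jacobian of the double fibration. When $W$ is a curve, Proposition~\ref{pencil} below is essentially a case of their theorem. In general, that proposition is a weighted Kac--Rice identity (see Aza\"is--Wschebor \cite{AW}), a complex analogue of the formula for the expected Leray measure in Oravecz--Rudnick--Wigman \cite[Theorem 4.1]{ORW}. Equation \eqref{eq:split} is a form of the negative second moment identity (see Tao--Vu \cite[Lemma A.4]{TaoVu}). We prove both ingredients directly. What appears to be new is their combination, and the pencil proof of the first.
\end{rmk}

\section{Proof of Main Theorem}

We recall two formulas, treat a single equation, and then add up the contributions of the $r$ equations.

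\subsection{Geometric framework}\label{sec:frame}

By B\'ezout's theorem, the zero set of a regular system $h\in\Hd$ has degree $d_1\cdots d_r$. Wirtinger's volume formula (see Mumford \cite[Theorem 5.22]{Mumford}) then gives
\begin{equation}\label{eq:vol}
\vol(V_h)=d_1\cdots d_r\,\frac{\pi^{n-r}}{(n-r)!}.
\end{equation}
This also holds for the empty system, whose zero set is $\Pn$.

Next, let $U$ be a complex submanifold of $\Pn$, not necessarily closed, and let $F:U\to\C$ be holomorphic with no critical points. On the complex line orthogonal to its kernel, $DF(x)$ multiplies lengths by $\|DF(x)\|$, and hence areas by $\|DF(x)\|^2$. So the smooth coarea formula (see Blum et al.\ \cite[p.~241]{BCSS}) reads
\begin{equation}\label{eq:coarea}
\vol(U)=\int_{\C}\int_{F^{-1}(t)}\frac{dx}{\|DF(x)\|^2}\,dt,
\end{equation}
where $dt$ is the area measure on $\C$.

\subsection{One equation on a fixed variety}

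Let $W\subseteq\Pn$ be a compact complex submanifold of positive dimension. For a form $f$ and $x\in W$, let $D_Wf(x)$ be the restriction of $Df(x)$ to $T_xW\subseteq x^\perp$. The simple zeros of $f$ on $W$ form the submanifold
$$
Z_W(f)\coloneqq\{x\in W:\ f(x)=0,\ D_Wf(x)\ne0\}.
$$
The integrals over these sets that appear below are nonnegative and, by the implicit function theorem, lower semicontinuous in the forms involved. Tonelli's theorem therefore justifies every change in the order of integration.

\begin{prop}\label{pencil}
For such a $W$ and a standard Gaussian $f\in\mathcal H^n_d$, $d\geq1$,
$$
\E\int_{Z_W(f)}\frac{dx}{\|D_Wf(x)\|^2}=\frac{\vol(W)}{\pi}.
$$
\end{prop}

\begin{proof}
Denote the left-hand side by $L$. Take an independent copy $g$ of $f$, and consider $F=f/g$ on the open set $U\subseteq W$ where $g\neq0$ and $g\,D_Wf-f\,D_Wg\ne0$.

For fixed $x\in W$, the condition $x\notin U$ is algebraic in $(f,g)$. It fails for $g=\langle\cdot,x\rangle^d$ and $f=\langle\cdot,x\rangle^{d-1}\langle\cdot,w\rangle$ with $0\ne w\in T_xW$, so it has probability zero. Hence $\E\vol(U)=\vol(W)$.

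The fiber $F^{-1}(t)$ is $Z_W(f-tg)\setminus\{g=0\}$, and on it $DF=D_W(f-tg)/g$. Taking expectations in \eqref{eq:coarea} gives
\begin{equation}\label{eq:sweep}
\vol(W)=\int_\C\left(\E\int_{Z_W(f-tg)}\frac{|g(x)|^2}{\|D_W(f-tg)(x)\|^2}\,dx\right)dt,
\end{equation}
since the integrand vanishes at the points where $g=0$.

Fix $t$, and put
$$
c=\sqrt{1+|t|^2},\qquad p=\frac{f-tg}{c},\qquad q=\frac{\bar tf+g}{c}.
$$
The map $(f,g)\mapsto(p,q)$ is unitary, so $p$ and $q$ are again independent standard Gaussians. Since $g=(q-\bar tp)/c$, we have $g=q/c$ on $Z_W(p)=Z_W(f-tg)$. The expectation in \eqref{eq:sweep} is therefore
$$
\frac1{c^4}\,\E\int_{Z_W(p)}\frac{|q(x)|^2}{\|D_Wp(x)\|^2}\,dx=\frac L{c^4},
$$
where we averaged over $q$ first and used $\E|q(x)|^2=1$, from \eqref{eq:var}. Thus
\[
\vol(W)=L\int_\C\frac{dt}{(1+|t|^2)^2}=\pi L.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

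Let $W_i$ be the common zero set of the $h_j$ with $j\ne i$; if $r=1$, it is $\Pn$. Almost surely, $h$ and these $r$ subsystems are regular. Then $W_i$ is a compact complex submanifold of dimension $n-r+1$, and \eqref{eq:vol} gives
\begin{equation}\label{eq:ratio}
\frac{\vol(W_i)}{\vol(V_h)}=\frac{\pi}{d_i\,(n-r+1)}.
\end{equation}

Let $x\in V_h$. The $i$-th column of $Dh(x)^\dagger$ is the shortest solution $w$ of $Dh(x)w=e_i$. It is orthogonal to $\Ker Dh(x)$, which contains $x$ by Euler's identity. The solutions lying in $x^\perp$ are exactly the vectors $w\in T_xW_i$ with $Dh_i(x)w=1$. Hence $D_{W_i}h_i(x)\ne0$, and the shortest solution has length $1/\|D_{W_i}h_i(x)\|$. It follows that $V_h=Z_{W_i}(h_i)$ and, summing over the columns, that
\begin{equation}\label{eq:split}
\frac{\mu^r_F(h,x)^2}{\|h\|^2}=\sum_{i=1}^r\frac{d_i}{\|D_{W_i}h_i(x)\|^2}.
\end{equation}

Now fix the equations other than $h_i$. This fixes $W_i$ and leaves $h_i$ standard Gaussian. By \eqref{eq:vol}, $\vol(V_h)$ is almost surely constant. So Proposition~\ref{pencil} and \eqref{eq:ratio} give
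\begin{equation}\label{eq:each}
\E_{h_i}\left(\frac1{\vol(V_h)}\int_{V_h}\frac{d_i\,dx}{\|D_{W_i}h_i(x)\|^2}\right)
=\frac{d_i\vol(W_i)}{\pi\vol(V_h)}=\frac1{n-r+1}.
\end{equation}
Average over the other equations and sum over $i$. By \eqref{eq:split}, this proves the theorem.\qed

\begin{proof}[Proof of Corollary \ref{abs}]
The quantity $\mu^{r,2}_{F,Av}(h)$ depends only on $h/\|h\|$, which is independent of $\|h\|$. The expectation in Theorem~\ref{main} therefore equals $\E(\mu^{r,2}_{F,Av}(h))\cdot\E(\|h\|^{-2})$. Since $\|h\|^2$ has density $s^{N-1}e^{-s}/(N-1)!$ on $(0,\infty)$ and $N\ge2$, the second factor is $1/(N-1)$.
\end{proof}

\begin{rmk}
Carrasco \cite{Carrasco} asks why the value in Theorem~\ref{main} is that of a determined system of $r$ equations divided by $n-r+1$. Equation \eqref{eq:each} gives a reason. Each equation contributes the reciprocal of the dimension of the variety cut out by the others. That variety is a curve in the determined case, and has dimension $n-r+1$ in general.
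\end{rmk}

\end{document}
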